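# Calibration, Nash Equilibrium, and Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Players with independent, uniformly drawn private payoffs repeat a finite game, forecast one another's next actions, and asymptotically best respond. Bayesian forecasts are known to pass each calibration test at almost every game. We study the converse when learning rules and tests are computed by circuits of polynomial size, and a test may use the tested player's own information. With two players, passing each such test almost surely forces beliefs to converge in probability to the set of Nash equilibria if and only if oblivious transfer is impossible. With three or more players, it does so if and only if key agreement is impossible. Both cryptographic tasks are understood in the nonuniform, infinitely-often sense, with passive adversaries. The main step is a dichotomy for efficient two-party conversations: either the parties' computable information is, in the limit, independent given its common part, or the conversation yields oblivious transfer.

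JEL classification numbers: C72, C73, D83

## 1 Introduction

A common defense of Nash equilibrium is that no other pattern of beliefs can survive experience. If optimizing players are out of equilibrium, the argument goes, one of them will eventually find evidence against his own forecasts. This paper determines when that argument is valid for myopic players with bounded computing power.

Calibration gives "evidence" a precise meaning. A test selects some periods and, in each, an event. It compares the frequency of the selected events with their average forecast probability. Turdaliev (1999) applies this criterion to the Bayesian learning process of Jordan (1991). On a set of games of positive measure, Bayesian forecasts fail some test tailored to the game. Yet each given test is passed at almost every game. We take the latter property as a hypothesis and ask what it implies about an arbitrary learning process.

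The answer depends on the available tests. If a player checks his forecasts only against their own values, empirical play approaches the correlated equilibria and need not approach Nash equilibrium (Foster and Vohra 1997). If every test is available, calibration amounts to merging (Kalai, Lehrer and Smorodinsky 1999), and Nash equilibrium follows. But the test that gives this conclusion computes a posterior over the opponents' entire private information. That can be much harder than anything the players themselves do.

We therefore put learning and testing on the same footing. In period $t$, both must be carried out by circuits of size polynomial in $t$. Players need not share a model or a forecast. Their payoffs and coins are independent, actions are public, and optimization errors vanish in probability. Our main result, Proposition 2, is the following.

> With two players, passing every efficient calibration test forces convergence in probability to Nash equilibrium if and only if oblivious transfer is impossible. With three or more players, it does so if and only if key agreement is impossible.

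In *key agreement*, two parties talk in public and obtain a bit that a listener cannot guess. In *oblivious transfer*, one party obtains exactly one of the other's two bits, and the other cannot tell which. Definition 2.5 gives the versions that we use. They allow nonuniform circuits and require security only at infinitely many sizes.

An example shows why the second task matters. In Chicken, a player who yields gets 6 if the other yields and 2 if the other dares. A player who dares gets 7 and 0, respectively. In a Nash equilibrium, each player dares with probability $0$, $1/3$ or $1$. Suppose a mediator draws (yield, yield) with probability $1/4$ and each asymmetric profile with probability $3/8$, and tells each player only his own action. A player told to yield forecasts that the other dares with probability $3/5$. The forecast is correct and yielding is optimal, although the belief belongs to no Nash equilibrium.

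This player does not know whether his opponent knows what he will do. Uncertainty of that kind cannot arise between two unbounded agents who start with independent information and interact in public. We show that whenever it persists between bounded agents, it can be turned into oblivious transfer. The difficulty is that the learning process was not designed as a secure protocol, and a player's observations may leak information in arbitrary ways. We handle this by constructing a limiting information structure, choosing approximate eigenvectors of its iterated expectation operator, and adding independent copies. The central limit theorem then removes the leakage.

Both tasks are widely believed to be possible. If they are, the defense of Nash equilibrium above fails for bounded players. The theorem also says that every efficient process for which it fails contains the means to build public-key cryptography.

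Several earlier results are close to ours. Dodis, Halevi and Rabin (2000) and Urbano and Vila (2002) use cryptography to replace a mediator, and our counterexamples build on that idea. Hubáček, Nielsen and Rosen (2013) study the assumptions needed to attain prescribed correlated equilibrium payoffs by cheap talk, including the necessity of oblivious transfer. Kilian (2000) derives oblivious transfer from nontrivial finite correlations supplied by an ideal device. Haitner, Nissim, Omri, Shaltiel and Silbak (2018) prove that an efficient protocol either looks uncorrelated to an outsider or yields key agreement. Part (a) of our Proposition 3 is a version of their theorem. Part (b), which concerns what the participants know about each other, and the characterization of calibrated learning are, to our knowledge, new.

Within the calibration literature, Kakade and Foster (2008) and Foster and Hart (2018) obtain approximate Nash play from a forecast shared by all players. Lehrer (2001) shows that a given countable family of tests can be passed without knowledge of the process. Fortnow and Vohra (2009) show that passing an efficient test can be computationally hard.

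Section 2 sets out the model and the two results that we borrow. Section 3 proves the characterization, with two constructions deferred to the appendices. Section 4 discusses its scope.

## 2 Preliminaries

Fix players $[n]=\{1,\dots,n\}$, $n\ge2$, and finite action sets $S_i$ with at least two elements each. Put $S=\prod_iS_i$. A game $g=(u_1,\dots,u_n)$ is drawn from Lebesgue measure on $G=([0,1]^S)^n$. Its set of Nash equilibria is $N(g)$.

Player $i$ has a private *tape* $\omega_i$ of independent fair bits, and the tapes are independent. The odd bits list the binary digits of $u_i$. The even bits are available for randomization.

**Definition 2.1** *A learning process operates as follows. In period $t$ the players may first exchange finitely many public bits according to a fixed schedule. Each player $i$ then forms a private forecast $e_{it}\in\Delta(S_{-i})$ and chooses an action $s_{it}$. The actions are made public. A player's messages, forecasts and actions are measurable functions of his tape and of what has been made public. We require*

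$$\max_{a\in S_i}u_i(a,e_{it})-u_i(s_{it},e_{it})\longrightarrow0\quad\text{in probability}.\tag{1}$$

*The process is silent if it uses no messages.*

Condition (1) covers exact best responses and asymptotically myopic behavior as in Fudenberg and Kreps (1993).

Let $r_t$ be the public record just before the actions of period $t$. The *view* of $I\subset[n]$ is $V_{It}=(r_t,(\omega_i)_{i\in I})$. We write $V_{it}$ when $I=\{i\}$.

**Definition 2.2** *A learning process converges to Nash equilibrium if*

$$d_t=\min_{\sigma\in N(g)}\max_i\|e_{it}-\sigma_{-i}\|\longrightarrow0\quad\text{in probability},$$

*where $\|\cdot\|$ is total variation distance.*

**Definition 2.3** *A test for player $i$ consists of measurable functions $C_t\in\{0,1\}$ and $D_t\subset S_{-i}$ of $V_{it}$. It is passed if, almost surely on the event $\sum_tC_t=\infty$,*

$$\frac{\sum_{t\le T}C_t\,[\mathbf 1\{s_{-i,t}\in D_t\}-e_{it}(D_t)]}{\sum_{t\le T}C_t}\longrightarrow0.\tag{2}$$

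*A process is calibrated if each test for each player is passed.*

As in Turdaliev (1999), the exceptional null set may depend on the test. Since our forecasts may use a player's private information, so may the tests. They are checks that he could make himself.

Circuits are Boolean, with fan-in two. Their size counts gates and input bits. A sequence of circuits is *efficient* if its $t$-th member has size bounded by a polynomial in $t$. No uniformity is imposed.

**Definition 2.4** *A learning process is efficient if its messages, actions and rational-valued forecasts through period $t$ are computed by circuits of total size polynomial in $t$. It is efficiently calibrated if it passes each test computed by an efficient sequence of circuits.*

A *protocol* is a finite public exchange among parties with independent private coins, possibly followed by private outputs. Its size is the total size of the parties' circuits. A party's view consists of his coins and the messages.

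**Definition 2.5** *Consider a protocol between Alice and Bob.*

*(a) It is an $(\eta,K)$-key agreement if they output bits that differ with probability at most $\eta$, and no circuit of size at most $K$ guesses Alice's bit from the messages with probability above $\frac12+\eta$.*

*(b) It is an $(\eta,K)$-oblivious transfer if Alice outputs bits $(b_0,b_1)$, Bob outputs bits $(c,\hat b)$, and $\Pr(\hat b\ne b_c)\le\eta$. In addition, no circuit of size at most $K$ guesses $c$ from Alice's view, or $b_{1-c}$ from Bob's view, with probability above $\frac12+\eta$.*

*Either task is possible if, for every $\eta>0$ and integer $d$, some protocol of some size $k\ge2$ performs it with parameters $(\eta,k^d)$. Otherwise it is impossible.*

Possibility thus means that no polynomial in the honest parties' effort bounds the effort needed for an attack. The usual cryptographic definitions, with security against circuits, imply it. Small constant errors can be made negligible (Holenstein 2005; Wullschleger 2007), but our proofs do not use this.

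We use two known results.

**Theorem 1 (Dawid 1982)** *The forecasts $\Pr(s_{-i,t}=\cdot\mid V_{it})$ pass each test for player $i$.*

In Jordan's process, the opponents' actions are independent of a player's own payoffs given the record. It is therefore a silent, calibrated process in our sense.

An *ideal transfer* draws independent fair bits $b_0,b_1,c$, and gives $(b_0,b_1)$ to one player and $(c,b_c)$ to the other. An *ideal key* gives the same fair bit to two players and nothing to the rest. A distribution is *dyadic* if its probabilities have denominators that are powers of two.

**Theorem 2 (Goldreich, Micali and Wigderson 1987; Ben-Or, Goldwasser and Wigderson 1988)** *Let $\pi\in\Delta(S)$ be dyadic. There is a protocol using finitely many independent ideal transfers if $n=2$, or ideal keys if $n\ge3$, with the following properties. The outputs $(s_1,\dots,s_n)$ have law $\pi$. Given everything that player $i$ has seen, $s_{-i}$ has law $\pi(\cdot\mid s_i)$.*

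This is perfectly private computation against one passive participant. For $n=2$, see also Goldreich (2004, Section 7.3) and, for transfers with random inputs, Beaver (1995). For $n\ge3$, the keys provide private channels through one-time pads.

## 3 Results

We begin by converting calibration along paths into a condition on individual periods.

**Lemma 1** *Suppose a process is efficiently calibrated. Let $\Phi_t\in\{0,1\}$ be computed efficiently from $V_{it}$, let $f$ be bounded and measurable on $G$, and let $a\in S_{-i}$. Then*

$$E\big[f(g)\,\Phi_t\,(\mathbf 1\{s_{-i,t}=a\}-e_{it}(a))\big]\longrightarrow0.\tag{3}$$

*If the process is calibrated, this holds for all measurable $\Phi_t(V_{it})\in\{0,1\}$.*

**Proof.** Otherwise, after changing the sign of $f$ if necessary, the expectation exceeds some $\varepsilon>0$ on an infinite set $J$ of periods. Use the test $C_t=\mathbf 1\{t\in J\}\Phi_t$, $D_t=\{a\}$. It is efficient when $\Phi$ is. The numerator of (2), divided by $|J\cap[1,T]|$, tends to zero almost surely, whether or not $\sum_t C_t$ is finite. Multiplying by $f(g)$ and applying bounded convergence gives a contradiction. ∎

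The factor $f(g)$ is permitted even though no test observes the game. This is what will lead to an equilibrium of the realized game.

The case of unrestricted tests is a useful benchmark. It is in substance a combination of Kalai, Lehrer and Smorodinsky (1999) with the arguments of Jordan (1991) and Nyarko (1998).

**Proposition 1** *Every calibrated learning process converges to Nash equilibrium.*

**Proof.** Each value of $r_t$ restricts the tapes to a product set, so they remain independent given $r_t$. Hence the conditional law $\sigma_t$ of $s_t$ given $r_t$ is a product, and $\sigma_{-i,t}$ is also the law of $s_{-i,t}$ given $V_{it}$. Lemma 1 with $f=1$ and $\Phi_t=\mathbf 1\{\sigma_{-i,t}(a)>e_{it}(a)\}$ shows that $e_{it}-\sigma_{-i,t}\to0$ in probability.

Fix a player $j$, an action $a\in S_j$, a payoff function $v$ and $\varepsilon>0$. Let $f$ indicate that $\|u_j-v\|_\infty<\varepsilon/4$. Let $\Phi_t$ indicate that, under $v$, action $a$ falls at least $\varepsilon$ short of a best response to $\sigma_{-j,t}$. By (1), $E[f\Phi_t\mathbf 1\{s_{jt}=a\}]\to0$. Lemma 1 for a player $i\ne j$ then gives $E[f\Phi_t\sigma_{jt}(a)]\to0$.

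Finitely many such neighborhoods cover $[0,1]^S$. Thus each player's gain from deviating from $\sigma_t$ in $g$ tends to zero in probability. Along any subsequence on which these convergences are almost sure, all cluster points of $\sigma_t$ lie in $N(g)$. Hence $d_t\to0$ in probability. ∎

The tests in this proof compute $\sigma_t$, which may be infeasible even for an efficient process. Our main result identifies exactly when efficient tests suffice.

**Proposition 2** *The following are equivalent.*

*(i) Oblivious transfer is impossible (if $n=2$), or key agreement is impossible (if $n\ge3$).*

*(ii) Every efficient, efficiently calibrated learning process converges to Nash equilibrium.*

*(iii) Every silent, efficient, efficiently calibrated learning process converges to Nash equilibrium.*

To prove it, we represent what bounded players know by ordinary $\sigma$-fields.

A *conversation* is a sequence of $n$-party protocols whose $t$-th member has size polynomial in $t$. Views $V_{It}$ are defined as before. An efficient learning process gives a conversation if it is stopped just before the actions of period $t$.

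An *$I$-bit* is an efficient sequence $\beta=(\beta_t)$ of one-bit circuits with input $V_{It}$. Take countable families $\mathcal L_I$ of $I$-bits, increasing in $I$. A *simple $I$-variable* is a fixed function of finitely many members of $\mathcal L_I$. We omit $I$ when $I=[n]$.

We enlarge the families as follows. For each rational-valued simple variable $Z$, each $I$ and each integer $d$, consider the supremum of $E[\Phi Z_t]$ over one-bit circuits $\Phi(V_{It})$ of size at most $(t+1)^d$. Choose an $I$-bit that attains it within $1/t$ at every $t$, and add this bit to all $\mathcal L_{I'}$ with $I'\supset I$. Repeat countably many times and take unions. The resulting families are countable and contain such a bit for every $Z$, $I$ and $d$.

**Definition 3.1** *Let $\Lambda$ be an infinite set of periods along which the law of $((\beta_t)_{\beta\in\mathcal L_{[n]}},g)$ converges weakly to a law $P^*$. Let $\mathcal F_I$ be the $\sigma$-field generated by the coordinates in $\mathcal L_I$ and the $P^*$-null sets. We call $(P^*,(\mathcal F_I)_I)$ a limit structure.*

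By compactness, every infinite set of periods contains such a $\Lambda$. The law of each simple variable converges along $\Lambda$, and the simple $I$-variables are dense in $L^2(\mathcal F_I)$.

For every rational-valued simple $Z$ and every efficient sequence of randomized one-bit circuits $\Phi_t(V_{It})$,

$$\limsup_{t\in\Lambda}|E[\Phi_tZ_t]|\le E^*\big|E^*[Z\mid\mathcal F_I]\big|.\tag{4}$$

Indeed, fix the coins of $\Phi_t$ at their best values. Then $E[\Phi_tZ_t]\le E[\beta_tZ_t]+1/t$ for one of the added bits $\beta\in\mathcal L_I$. The right side tends to $E^*[\beta\,E^*[Z\mid\mathcal F_I]]$. The same argument applies to $-Z$.

**Proposition 3** *Consider any limit structure of any conversation.*

*(a) If key agreement is impossible, then for every $i$ the fields $\mathcal F_i$ and $\mathcal F_{[n]\setminus\{i\}}$ are conditionally independent given $\mathcal F_\emptyset$.*

*(b) If $n=2$ and oblivious transfer is impossible, then $\mathcal F_1$ and $\mathcal F_2$ are conditionally independent given $\mathcal F_1\cap\mathcal F_2$.*

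The proof uses two lemmas. The first says that a secret in the limit structure is a secret from efficient circuits. Its method is related to the simulation lemmas of Trevisan, Tulsiani and Vadhan (2009) and Jetchev and Pietrzak (2014), and to multicalibration (Hébert-Johnson et al. 2018).

**Lemma 2** *Let $Z^1,\dots,Z^m$ be independent copies of a simple variable $Z$, and let $R$ be a finite string of independent fair bits. Let a bit $B$ and a variable $M$ be fixed functions of $(Z^1,\dots,Z^m,R)$. Suppose that, in $m$ copies of the limit structure, no guess based on $\mathcal F_I^{\otimes m}$ and $M$ equals $B$ with probability above $\gamma$.*

*Then, in $m$ independent runs of the $t$-th protocol, every efficient sequence of circuits with input $(V^1_{It},\dots,V^m_{It},M)$ guesses $B$ with probability at most $\gamma+o(1)$ along $\Lambda$.*

**Proof.** Fix $\delta>0$. By martingale convergence and rounding, there is a simple $I$-variable $q$, whose values are dyadic distributions on the range of $Z$, such that

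$$\sum_zE^*\big|P^*(Z=z\mid\mathcal F_I)-q(z)\big|<\delta.\tag{5}$$

In computing $B$ and $M$, replace each $Z^k_t$ by an independent draw from $q^k_t$, one index $k$ at a time. Leave the views unchanged.

The $k$-th replacement changes the probability of a correct guess by

$$\pm\sum_zE\big[\Phi^z_t\,(\mathbf 1\{Z^k_t=z\}-q^k_t(z))\big].$$

Here $\Phi_t^z$ takes $V^k_{It}$ as input, simulates the other runs and $R$, sets the $k$-th value to $z$, and reports whether the guess is correct. These are efficient randomized circuits. By (4) and (5), the change is at most $\delta+o(1)$ in absolute value.

After all replacements, $(B,M)$ is independent of the views given $(q^1_t,\dots,q^m_t)$. So the circuit does no better than the best function of $(q^1_t,\dots,q^m_t,M)$. There are finitely many such functions, and the success probability of each converges along $\Lambda$. In the limit structure, undoing the replacements changes that probability by at most $m\delta$, by (5).

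The original success probability is therefore at most $\gamma+2m\delta+o(1)$. Let $\delta\to0$. ∎

The second lemma involves no computational restrictions. Let $\mathcal A$ and $\mathcal B$ be $\sigma$-fields, each generated by countably many bits and the null sets. In a *finite scheme*, Alice and Bob observe finitely many of their respective generating bits in finitely many independent copies of the probability space. They toss finitely many coins, exchange finitely many bits, and produce outputs.

A scheme is *$\eta$-secure* if it meets the bounds of Definition 2.5 against all measurable guesses. Alice's guess may use her coins, the messages and the whole of $\mathcal A$ in every copy. Bob's may use his coins, the messages and $\mathcal B$. A listener's may use the messages and a specified field $\mathcal E$ in every copy.

**Lemma 3** *Let $\eta>0$.*

*(a) If $\mathcal E\subset\mathcal A\cap\mathcal B$, and $\mathcal A$ and $\mathcal B$ are not conditionally independent given $\mathcal E$, there is an $\eta$-secure finite scheme for key agreement.*

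*(b) If $\mathcal A$ and $\mathcal B$ are not conditionally independent given $\mathcal A\cap\mathcal B$, there is an $\eta$-secure finite scheme for oblivious transfer.*

Appendix A gives the proof.

**Proof of Proposition 3.** Suppose the conclusion of (b) fails. Fix $\eta$ and $d$. Take an $\eta/2$-secure scheme from Lemma 3(b), with $\mathcal A=\mathcal F_1$ and $\mathcal B=\mathcal F_2$. Implement it using independent runs of the $t$-th protocol in place of the copies of the limit structure. The resulting protocol has size $k_t$ polynomial in $t$.

Its error probability converges along $\Lambda$ to that of the scheme. The best attacking circuits of size $k_t^d$ form an efficient sequence. Apply Lemma 2, with $Z$ listing the bits used by the scheme and $M$ listing the scheme's messages and the attacker's coins. It bounds the success of these circuits by $\frac12+\eta/2+o(1)$. For large $t\in\Lambda$ we have an $(\eta,k_t^d)$-oblivious transfer. Since $\eta$ and $d$ were arbitrary, oblivious transfer is possible.

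For (a), Alice runs player $i$ and Bob runs all the other players, making the whole record public. Argue in the same way with Lemma 3(a), $\mathcal E=\mathcal F_\emptyset$, and Lemma 2 for $I=\emptyset$. ∎

**Proof of Proposition 2, (i) ⇒ (ii).** Suppose that $\Pr(d_t>\varepsilon)>\varepsilon$ for infinitely many $t$, and take a limit structure along these periods. Include in $\mathcal L_i$ the bits encoding $s_{it}$ and every binary digit of every coordinate of $e_{it}$. The limit variables $s_i$ and $e_i$ are then $\mathcal F_i$-measurable. By (1) and continuity, $s_i$ is almost surely a best response to $e_i$ under $u_i$.

Apply (3) with $f$ continuous and $\Phi$ a simple $\{i\}$-variable, and pass to the limit. A monotone class argument gives

$$e_i=P^*(s_{-i}=\cdot\mid\mathcal F_i,g)=P^*(s_{-i}=\cdot\mid\mathcal F_i).\tag{6}$$

Put $\mathcal K=\mathcal F_1\cap\mathcal F_2$ if $n=2$, and $\mathcal K=\mathcal F_\emptyset$ if $n\ge3$. Let $\sigma_j=P^*(s_j=\cdot\mid\mathcal K)$. By Proposition 3, the actions are independent given $\mathcal K$, and conditioning further on $\mathcal F_i$ does not change the law of $s_{-i}$. Thus $e_i=\sigma_{-i}$ for every $i$.

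Fix $j$, an action $a\in S_j$ and a player $i\ne j$. Let $F$ be the event that $a$ is not a best response to $\sigma_{-j}$ under $u_j$. This event is determined by $\mathcal F_i$ and $g$. By (6),

$$E^*[\mathbf 1_F\,\sigma_j(a)]=P^*(F,\ s_j=a)=0.$$

Hence $\sigma\in N(g)$ almost surely.

The set of pairs $(g,(\sigma_{-i})_i)$ with $\sigma\in N(g)$ is closed. The distance of $(g,(e_{it})_i)$ from it therefore tends to zero in probability along $\Lambda$, and almost surely along a subsequence. On that subsequence, every cluster point of the forecasts is a Nash belief profile of the realized game. So $d_t\to0$ there, a contradiction. ∎

Clearly (ii) implies (iii). The remaining implication uses the following construction. A *dyadic cube* is a set of games specified by finitely many initial digits of each payoff.

**Proposition 4** *Let $Q$ be a dyadic cube, and let $\pi$ be a dyadic correlated equilibrium of every game in $Q$. Suppose oblivious transfer is possible (if $n=2$) or key agreement is possible (if $n\ge3$). Then there are a silent, efficient, efficiently calibrated process and a fixed infinite set $J$ of periods such that, almost surely on $\{g\in Q\}$,*

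$$\pi(s_t)>0\quad\text{and}\quad e_{it}=\pi(\cdot\mid s_{it})\ \text{ for all }i\tag{7}$$

*for all but finitely many $t\in J$.*

*Suppose further that the task has a sequence of polynomial-size protocols whose $t$-th member has parameters $(t^{-2},t^d)$, for each $d$ and all sufficiently large $t$. Then a process with messages achieves the same with $J$ equal to the set of all periods.*

The further hypothesis follows from the usual cryptographic definitions with security against circuits. Appendix B gives the proof.

**Proof of Proposition 2, (iii) ⇒ (i).** Let players 1 and 2 play Chicken as in the introduction. Make their other actions strictly dominated, and give every other player a strictly dominant action. Rescale the game into the interior of $G$.

The mediator's distribution $\pi$ from the introduction is dyadic, and its incentive constraints are strict. It is therefore a correlated equilibrium throughout a small dyadic cube $Q$. If $Q$ is small enough, every Nash probability of daring in a game of $Q$ is either 1 or less than $2/5$.

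Whenever (7) holds, one of players 1 and 2 yields and assigns probability $3/5$ to the other daring. Then $d_t\ge1/5$. Since $Q$ has positive measure, Proposition 4 shows that (iii) fails if (i) does. ∎

The dichotomy also applies to a single play preceded by cheap talk, the setting of Hubáček, Nielsen and Rosen (2013).

**Corollary 1** *Fix a game and a conversation at the end of which each player outputs an action. Suppose that every efficient way for a player to choose a different action from his view gains at most $o(1)$. Under condition (i) of Proposition 2, every limit point of the law of the action profile is a mixture of Nash equilibrium distributions.*

**Proof.** Take a limit structure along the relevant subsequence, including the actions among the bits. Switching to a fixed action on an event determined by finitely many bits of $\mathcal L_i$ is an efficient deviation. Hence $s_i$ is a best response to $P^*(s_{-i}=\cdot\mid\mathcal F_i)$. With $\mathcal K$ and $\sigma$ as above, Proposition 3 shows that this belief is $\sigma_{-i}$ and that the law of $s$ given $\mathcal K$ is the product $\sigma$. So $\sigma$ is almost surely a Nash equilibrium. ∎

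## 4 Conclusions

Equation (6) is a converse to the calibration of Bayesian learning. It holds with no cryptographic hypothesis. An efficient learner who passes each efficient test at almost every game is, in the limit, a Bayesian with respect to the information that he can compute. Whether he is also in Nash equilibrium depends on how that information is related to the information of the others.

The number of players matters for a simple reason. A secret shared by two players is common knowledge between them, so in a two-player game it only selects among Nash equilibria. With a third player, pairwise secrets create private channels, and private channels can replace a mediator. The two thresholds differ at least in the sense that oblivious transfer has no black-box construction from key agreement (Gertner et al. 2000).

The proof of (i) ⇒ (ii) uses only that the game is a fixed, bounded, measurable function of the tapes. It therefore covers every independent prior on bounded payoffs, including Turdaliev's unit balls and the case of a known game.

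The results have three limits. First, convergence is in probability, and we have not proved an almost sure version. Second, the exact equivalence uses nonuniform circuits. Third, the silent counterexample uses vanishing trembles and leaves Nash equilibrium in sparse periods. Our example that stays away in all late periods uses messages and the stronger hypothesis of Proposition 4. We do not know the exact condition when one asks only that silent processes approach Nash equilibrium on a set of periods of density one.

## Appendix A

**Proof of Lemma 3.** Call a variable simple if it depends on finitely many generating bits. Norms are $L^2$ norms. We prove (b) first.

The operator in Step 1 is the iterated expectation studied by Samet (1998). Passing to Gaussian sums is an idea of Witsenhausen (1975). Pairing an informative observation with an uninformative one follows Crépeau and Kilian (1988).

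*Step 1: approximate eigenvectors.* Let $E_{\mathcal A}$ and $E_{\mathcal B}$ denote conditional expectation. On $L^2(\mathcal A)$, the operator $T=E_{\mathcal A}E_{\mathcal B}$ is self-adjoint, and $\langle Tx,x\rangle=\|E_{\mathcal B}x\|^2$. Its spectrum lies in $[0,1]$.

Suppose the spectrum is contained in $\{0,1\}$. Then every $x\in L^2(\mathcal A)$ is a sum $x'+x''$ with $Tx'=x'$ and $Tx''=0$. It follows that $E_{\mathcal B}x'=x'$ and $E_{\mathcal B}x''=0$. So $E_{\mathcal B}x$ is always $\mathcal A\cap\mathcal B$-measurable. This is the conditional independence that we have excluded.

The spectrum therefore contains $\rho^2$ for some $\rho\in(0,1)$. Choose unit vectors $x_k$ with $\|Tx_k-\rho^2x_k\|\to0$, and put $y_k=E_{\mathcal B}x_k/\rho$. Then $\|y_k\|\to1$ and $\|E_{\mathcal A}y_k-\rho x_k\|\to0$. Since $T$ preserves means and $\rho^2\neq1$, both means tend to zero.

Approximate by simple variables, center and normalize. For every $\delta>0$ we obtain a simple $\mathcal A$-variable $x$ and a simple $\mathcal B$-variable $y$, with mean zero and variance one, such that

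$$\|E_{\mathcal B}x-\rho y\|<\delta,\qquad\|E_{\mathcal A}y-\rho x\|<\delta.\tag{8}$$

The number $\rho$ does not depend on $\delta$.

*Step 2: removing other information.* In $m$ independent copies, put

$$X=m^{-1/2}\sum_kx^k,\qquad Y=m^{-1/2}\sum_ky^k.$$

From now on $\mathcal A$ and $\mathcal B$ also denote the corresponding product fields. Write

$$X=\rho Y+m^{-1/2}\sum_k(E_{\mathcal B}x-\rho y)^k+m^{-1/2}\sum_k(x-E_{\mathcal B}x)^k,$$

where superscripts index copies. The middle term has norm less than $\delta$, because its summands are independent and centered.

Given $\mathcal B$, the summands of the last term are independent, centered and uniformly bounded. By the strong law, their average conditional variance converges to $1-\|E_{\mathcal B}x\|^2=1-\rho^2+O(\delta)$. For small $\delta$, Lindeberg's theorem shows that the conditional distribution function of this term converges uniformly, almost surely, to the centered normal one with that variance.

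Let $\kappa(\cdot\mid z)$ be the normal law with mean $\rho z$ and variance $1-\rho^2$. Its density is bounded uniformly in $z$. Let $\delta\to0$, taking $m=m(\delta)$ sufficiently large. Then $X$ and $Y$ each converge in law to a standard normal variable, and for every interval $H$,

$$E\big|\Pr(X\in H\mid\mathcal B)-\kappa(H\mid Y)\big|\to0,\qquad E\big|\Pr(Y\in H\mid\mathcal A)-\kappa(H\mid X)\big|\to0.\tag{9}$$

The second statement follows by symmetry. Thus each party's own sum asymptotically contains all of that party's information about the other's sum.

*Step 3: one trial.* For $0<w<L$, put

$$H=\{z:L\le|z|\le L+w\},\qquad H_1=\{z:|z|\ge L\},\qquad H_0=\{z:|z|\le w\}.$$

A trial uses two independent pairs $(X_0,Y_0)$ and $(X_1,Y_1)$, and a fair bit $c$ tossed by Bob. Alice announces whether $X_0,X_1\in H$. Bob announces whether $Y_c\in H_1$ and $Y_{1-c}\in H_0$. The trial succeeds if both say yes. Alice's outputs $b_0,b_1$ are then the signs of $X_0,X_1$. Bob outputs $c$ and the sign $\hat b$ of $Y_c$.

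Suppose first that the pairs are exactly standard bivariate normal with correlation $\rho$, and that the parties have no other information. Success has positive probability. Put $\theta=2\rho/(1-\rho^2)$. Given $Y$ and $|X|$, the odds that the signs agree are $\exp(\theta|X||Y|)$. Conditional on success:

- the odds that $\hat b=b_c$ are at least $\exp(\theta L^2)$;
- Bob's odds in favor of either value of $b_{1-c}$ are at most $\exp(\theta(L+w)w)$;
- Alice's odds in favor of $c=0$ are
$$\frac{\kappa(H_1\mid X_0)}{\kappa(H_1\mid X_1)}\cdot\frac{\kappa(H_0\mid X_1)}{\kappa(H_0\mid X_0)}.$$

The function $\kappa(H_1\mid z)$ is positive, continuous and even in $z$. As $w\to0$, the function $\kappa(H_0\mid z)/(2w)$ converges locally uniformly to a function with the same three properties. For fixed $L$, Alice's odds therefore tend to one uniformly on $H\times H$. Choose $L$ large and then $w$ small. Conditional on success, the error probability is below $\eta/4$ and both guessing probabilities are below $\frac12+\eta/4$.

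Now use the pairs from Step 2, and let guesses depend on all of $\mathcal A$ or $\mathcal B$. The probability that the trial succeeds and Alice's best guess is right is

$$\tfrac12E\Big[\mathbf 1\{X_0,X_1\in H\}\max_{j\in\{0,1\}}\Pr(Y_j\in H_1\mid\mathcal A)\Pr(Y_{1-j}\in H_0\mid\mathcal A)\Big].$$

The corresponding probability for Bob is

$$E\Big[\mathbf 1\{Y_0\in H_1,Y_1\in H_0\}\Pr(X_0\in H\mid\mathcal B)\max_\pm\Pr(\pm X_1\in[L,L+w]\mid\mathcal B)\Big].$$

By (9) and convergence of the marginals, both tend to their Gaussian values. So do the probability of success and the probability of success with an error. For small $\delta$, the three conditional bounds hold with $\eta/2$ in place of $\eta/4$.

*Step 4: repetition.* Run a fixed number of independent trials, large enough that all fail with probability below $\eta/2$. Use the first success, and output zeros if there is none. Success is public and the trials are independent, so the other trials reveal nothing about the selected one. This finite scheme is $\eta$-secure, which proves (b).

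*Part (a).* Choose bounded variables $x$ and $y$, measurable with respect to $\mathcal A$ and $\mathcal B$, whose covariance given $\mathcal E$ is not almost surely zero. Subtract their conditional means given $\mathcal E$, multiply $x$ by the sign of that covariance, and normalize. These operations preserve measurability because $\mathcal E\subset\mathcal A\cap\mathcal B$. We obtain

$$E[x\mid\mathcal E]=E[y\mid\mathcal E]=0,\qquad\|x\|=\|y\|=1,\qquad\rho=E[xy]\in(0,1].$$

Approximate $x$ and $y$ within $\delta$ by centered simple variables, and form $X$ and $Y$ as in Step 2. Given the copies of $\mathcal E$, their conditional means have norm at most $\delta$. Apply the conditional central limit theorem to the centered parts, as before. As $\delta\to0$ with $m$ large, the conditional law of $(X,Y)$ converges weakly, in probability, to the standard bivariate normal law with correlation $\rho$.

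In a trial, the parties announce whether $|X|\ge L$ and whether $|Y|\ge L$. If both say yes, they output their signs. Under the normal law, success has positive probability, and Alice's sign is fair given success. The signs then differ with probability at most $\exp(-\theta L^2)$ if $\rho<1$, and never if $\rho=1$. Choose $L$ large, then $\delta$ small, and repeat as in Step 4. ∎

## Appendix B

We first replace the ideal resources of Theorem 2 by protocols.

**Lemma 4** *For each dyadic $\pi$ there is a constant $A$ with the following property. An $(\eta,K)$-oblivious transfer (if $n=2$) or key agreement (if $n\ge3$) of size $k$ yields an $n$-party protocol of size at most $Ak$. Each output $s_i$ has positive probability under the marginal of $\pi$, and*

$$\big|E[\Phi\,(\mathbf 1\{s_{-i}=a\}-\pi(a\mid s_i))]\big|\le A\eta\tag{10}$$

*for every $i$, every $a\in S_{-i}$, and every one-bit circuit $\Phi$ of size at most $K-Ak$ applied to player $i$'s view.*

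**Proof.** In the protocol of Theorem 2, replace each ideal resource by an independent run of the given protocol. A player whose output has probability zero under $\pi$ replaces it by a fixed output of positive probability.

Fix $i$ and one run. Keep $i$'s view of that run, but redraw the other parties' outputs from their ideal conditional law given $i$'s output. This can be done in two steps. First enforce $\hat b=b_c$, or equality of the keys, by changing an output that is not $i$'s. This changes any probability by at most $\eta$. Then replace the bit hidden from $i$, if there is one, by a fresh fair bit, preserving that equality.

A circuit that distinguishes a hidden bit from a fresh one with advantage $\alpha$ gives a guess with success probability $\frac12+\alpha$. Indeed, evaluate it at a random candidate bit, and keep or flip the candidate according to the answer. Its coins can then be fixed. So the second step changes the acceptance probability of a circuit of size $K-O(k)$ by at most $\eta$.

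Make these replacements one run at a time. A distinguisher can simulate the other runs and the rest of the protocol at cost $O(k)$. The number of runs and the number of values of the integrand in (10) depend only on $\pi$. So the expectation changes by $O(\eta)$ in total.

After all replacements, player $i$'s views of the runs carry no information about the others' resources beyond his own outputs. By Theorem 2, the expectation is then zero. ∎

**Lemma 5** *Consider an efficient process, a player $i$ and a set $J$ of periods. Let $\varepsilon_t(d)$ be the supremum of*

$$\big|E[\Phi\,(\mathbf 1\{s_{-i,t}=a\}-e_{it}(a))]\big|$$

*over $a\in S_{-i}$ and one-bit circuits $\Phi(V_{it})$ of size at most $(t+1)^d$. If $\sum_{t\in J}\varepsilon_t(d)<\infty$ for every $d$, then each efficient test for $i$ with $C_t=0$ outside $J$ is passed.*

**Proof.** Let $\xi_t$ be the summand in the numerator of (2). Fix a rational $\lambda\in(0,\frac12]$ and integers $K\ge2$ and $t_0$. Define

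$$W_t=\prod_{\tau=t_0}^t(1+\lambda\xi_\tau),$$

stopped when it first reaches or exceeds $K$. Its increment is

$$\lambda\sum_aw_{ta}\,(\mathbf 1\{s_{-i,t}=a\}-e_{it}(a)),$$

where each $w_{ta}\in[0,K]$ is a rational number computed efficiently from $V_{it}$ and is zero outside $J$.

Write $w_{ta}=\int_0^K\mathbf 1\{w_{ta}>z\}\,dz$. These indicators have circuits of size at most $(t+1)^d$, with $d$ independent of $z$ and $t_0$. The expected increment is therefore at most $K|S|\varepsilon_t(d)$. By Markov's inequality,

$$\Pr(W\text{ reaches }K)\le\frac1K+|S|\sum_{t\in J,\ t\ge t_0}\varepsilon_t(d).$$

Suppose that $\sum_t C_t=\infty$ and that the upper limit in (2) exceeds $\lambda$. Since $\log(1+\lambda\xi_t)\ge\lambda\xi_t-\lambda^2C_t$, the product reaches $K$ for every $t_0$. Letting $t_0\to\infty$ and then $K\to\infty$ shows that this event is null. Apply the argument to all rational $\lambda\in(0,\frac12]$, and also to $-\xi_t$. ∎

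**Proof of Proposition 4.** The silent process runs in phases $j=1,2,\dots$. Phase $j$ ends in period $t_j$, with $t_0=0$, and $J=\{t_j:j\ge1\}$. It uses a protocol of size $k_j$ with parameters $(2^{-j},k_j^{h_j})$, where the exponent $h_j$ is specified below. All randomization uses fresh coins.

*Baseline play.* In each phase the players transmit digits of their payoffs through their actions. From the digits decoded in phase $j-1$, a table of size $2^{O(j)}$ selects a dyadic mixed profile $\sigma^j$ within $O(2^{-j})$ of a Nash equilibrium of the rounded game. The profile $\sigma^1$ is any pure profile. In every period of phase $j$ before $t_j$, player $i$ forecasts $\sigma^j_{-i}$. He plays $\sigma_i^j$ unless he is transmitting.

*Transmission.* Fix two distinct actions $a_0,a_1$ of the sender. To transmit a bit $b$, he plays

$$(1-2^{-j})\sigma_i^j+2^{-j}\delta_{a_b}$$

independently for $R_j$ periods. The bit is decoded by comparing the frequency of $a_1$ with the midpoint of its two possible means. By Hoeffding's inequality, the error probability is at most $\exp(-R_j4^{-j}/2)$. If the phase transmits $B_j$ bits, take $R_j=2\cdot4^j(j+B_j)$. The probability of any decoding error in the phase is then at most $2^{-j}$.

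*Schedule.* Phase $j$ has four parts.

1. The players use the baseline for $2^j+k_j$ periods.
2. They transmit the first $j$ digits of every payoff.
3. They run the protocol of Lemma 4, transmitting its messages bit by bit.
4. In period $t_j$, if the decoded digits place the game in $Q$, player $i$ plays his output $s_i$ and forecasts $\pi(\cdot\mid s_i)$. Otherwise all use the baseline actions and forecasts.

The waiting time in part 1 makes the process efficient. We have $B_j=O(j+k_j)$ and $k_j\ge2$. So the phase has length at most $k_j^{A'j}$, for a constant $A'$ depending only on $\pi$ and $S$. Hence $t_j\le k_j^{t_{j-1}+A'j}$. Choose

$$h_j=j\,(t_{j-1}+A'j)$$

before choosing the protocol. It is then secure against circuits of size $t_j^{\,j}$.

*Optimization.* When digits are decoded correctly, baseline play and transmission have expected optimization error $O(2^{-j})$. A recommended action is then an exact best response, since $\pi$ is a correlated equilibrium on $Q$. Decoding errors have vanishing probability, so (1) holds.

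*Calibration.* Split an efficient test into its restrictions to $J$ and to the complement of $J$. If both are passed, so is the whole test.

Outside $J$, a forecast in phase $j$ is within $2^{-j}$ of the true conditional law given the player's view. This restriction is passed by Theorem 1.

For period $t_j$, condition on the payoffs and on all coins used before part 3. If the decoded digits do not place the game in $Q$, the forecasts are exactly right. Otherwise, compare the actual phase with one in which the players use the true message bits of part 3 in place of the decoded ones. The two agree except with probability $2^{-j}$.

In the second, the bits of $V_{it_j}$ read by an efficient circuit can be generated efficiently from player $i$'s view of the protocol and independent coins. For fixed $d$ and large $j$, the combined circuit has size below $t_j^{\,j}-Ak_j$. Thus (10) gives $\varepsilon_{t_j}(d)=O(2^{-j})$, and Lemma 5 applies.

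*Play in $J$.* Apply (10) with $i=1$, with $\Phi$ indicating a value of $s_1$, and with $a$ of conditional probability zero given that value. Allowing for decoding errors, the output profile lies outside the support of $\pi$ with probability $O(2^{-j})$. The Borel–Cantelli lemma gives (7).

*The process with messages.* In period $t$, announce $\lfloor\log_2t\rfloor$ digits of each payoff and run the protocol of Lemma 4 with the $t$-th given protocol. Follow the recommendations if the digits place the game in $Q$. Otherwise use the baseline for those digits, whose table has polynomial size. Condition (1) holds as before, and (10) gives $\varepsilon_t(d)=O(t^{-2})$ for every $d$. Lemma 5 and the Borel–Cantelli lemma complete the proof. ∎

## References

BEAVER, D. (1995). "Precomputing Oblivious Transfer," *Proc. CRYPTO*.

BEN-OR, M., GOLDWASSER, S., AND WIGDERSON, A. (1988). "Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation," *Proc. STOC*.

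CRÉPEAU, C., AND KILIAN, J. (1988). "Achieving Oblivious Transfer Using Weakened Security Assumptions," *Proc. FOCS*.

DAWID, A. P. (1982). "The Well-Calibrated Bayesian," *J. Amer. Statist. Assoc.* **77**, 605–613.

DODIS, Y., HALEVI, S., AND RABIN, T. (2000). "A Cryptographic Solution to a Game Theoretic Problem," *Proc. CRYPTO*.

FORTNOW, L., AND VOHRA, R. (2009). "The Complexity of Forecast Testing," *Econometrica* **77**, 93–105.

FOSTER, D., AND HART, S. (2018). "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games Econ. Behav.* **109**, 271–293.

FOSTER, D., AND VOHRA, R. (1997). "Calibrated Learning and Correlated Equilibrium," *Games Econ. Behav.* **21**, 40–55.

FUDENBERG, D., AND KREPS, D. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

GERTNER, Y., KANNAN, S., MALKIN, T., REINGOLD, O., AND VISWANATHAN, M. (2000). "The Relationship between Public Key Encryption and Oblivious Transfer," *Proc. FOCS*.

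GOLDREICH, O. (2004). *Foundations of Cryptography*, vol. 2. Cambridge: Cambridge Univ. Press.

GOLDREICH, O., MICALI, S., AND WIGDERSON, A. (1987). "How to Play Any Mental Game," *Proc. STOC*.

HAITNER, I., NISSIM, K., OMRI, E., SHALTIEL, R., AND SILBAK, J. (2018). "Computational Two-Party Correlation: A Dichotomy for Key-Agreement Protocols," *Proc. FOCS*.

HÉBERT-JOHNSON, Ú., KIM, M., REINGOLD, O., AND ROTHBLUM, G. (2018). "Multicalibration: Calibration for the (Computationally-Identifiable) Masses," *Proc. ICML*.

HOLENSTEIN, T. (2005). "Key Agreement from Weak Bit Agreement," *Proc. STOC*.

HUBÁČEK, P., NIELSEN, J. B., AND ROSEN, A. (2013). "Limits on the Power of Cryptographic Cheap Talk," *Proc. CRYPTO*.

JETCHEV, D., AND PIETRZAK, K. (2014). "How to Fake Auxiliary Input," *Proc. TCC*.

JORDAN, J. (1991). "Bayesian Learning in Normal Form Games," *Games Econ. Behav.* **3**, 60–81.

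KAKADE, S., AND FOSTER, D. (2008). "Deterministic Calibration and Nash Equilibrium," *J. Comput. System Sci.* **74**, 115–130.

KALAI, E., LEHRER, E., AND SMORODINSKY, R. (1999). "Calibrated Forecasting and Merging," *Games Econ. Behav.* **29**, 151–169.

KILIAN, J. (2000). "More General Completeness Theorems for Secure Two-Party Computation," *Proc. STOC*.

LEHRER, E. (2001). "Any Inspection Is Manipulable," *Econometrica* **69**, 1333–1347.

NYARKO, Y. (1998). "Bayesian Learning and Convergence to Nash Equilibria without Common Priors," *Econ. Theory* **11**, 643–655.

SAMET, D. (1998). "Iterated Expectations and Common Priors," *Games Econ. Behav.* **24**, 131–141.

TREVISAN, L., TULSIANI, M., AND VADHAN, S. (2009). "Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution," *Proc. CCC*.

TURDALIEV, N. (1999). "Calibration and Bayesian Learning," Working Paper 596, Federal Reserve Bank of Minneapolis.

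URBANO, A., AND VILA, J. (2002). "Computational Complexity and Communication: Coordination in Two-Player Games," *Econometrica* **70**, 1893–1927.

WITSENHAUSEN, H. (1975). "On Sequences of Pairs of Dependent Random Variables," *SIAM J. Appl. Math.* **28**, 100–113.

WULLSCHLEGER, J. (2007). "Oblivious-Transfer Amplification," *Proc. EUROCRYPT*.
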